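# Multi-Agent Imitation Learning: Regret is Easy in a Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator that copies an expert perfectly on the demonstrations can still give agents a large incentive to disobey, because deviations lead to states that the data never reach. We ask how this obstacle depends on the number of agents $m$. We assume only that each action reaches the dynamics through independent noise of level $\eta$. For coalitions of $k$ colluding agents, horizon $H$ and state space $\mathcal S$, the obstacle disappears at population size
$$m^\star=kH(k+\ln|\mathcal S|)/\eta .$$
For every expert, learner and reward, the regret gap averaged over coalitions is $O(H(\epsilon+m^\star/m))$, where $\epsilon$ is the on-path imitation error. Behavior cloning therefore suffices, without coverage or expert queries. The threshold is sharp: well below it, every learner can need exponentially many demonstrations, even with only two candidate experts. For anonymous dynamics, the bound holds for every coalition and the $\ln|\mathcal S|$ term disappears. The main tool is a new inequality on the influence of a random coalition over a function of independent inputs.

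## 1 Introduction

Tang, Swamy, Fang and Wu [1] study multi-agent imitation learning (MAIL), in which a mediator learns from demonstrations to recommend actions to agents with unknown utilities. The *value gap* compares learner and expert when everyone obeys. The *regret gap* compares the incentives to disobey. With one agent the two coincide. With two agents, the value gap can be zero while the regret gap is $\Omega(H)$. The motivating application in [1], however, is a navigation app with a great many users. This raises a question:

> ***Is regret still hard when there are many agents?***

**Case 1: Precise Agents.** If drivers carry out their choices exactly, the state can record that somebody disobeyed. This never happens in the demonstrations, so a large population does not help.

**Case 2: Noisy Agents.** Suppose instead that each driver occasionally misses a turn. This gives no useful coverage, since a sustained deviation is exponentially unlikely to occur by accident. But the state must now tell deviators apart from a crowd of unlucky drivers. It can spend memory on watching individuals, or it can watch an aggregate. These two methods work up to the two population sizes in
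$$m^\star=\underbrace{kH\ln|\mathcal S|/\eta}_{\text{I: the state singles out a member}}+\underbrace{k^2H/\eta}_{\text{II: the coalition moves an aggregate}}.$$
We prove that no other method does better. In short, ***a deviation leaves the data only if the state notices it, and the state cannot watch everyone.*** We make three contributions.

**1. We bound the regret gap without coverage or queries.** The bound holds for arbitrary experts and rewards, and requires neither symmetry nor smoothness.

**2. We locate the population threshold up to constants.** Each term of $m^\star$ has its own lower bound, valid against all learners.

**3. We prove an influence inequality for colluding agents.** A random coalition of size $k$ changes the law of an output carrying $I$ nats by $O((k^2+kI)/(\eta m))$ in squared Hellinger distance. This holds although its members choose their actions jointly, knowing who is in the coalition.

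| Dynamics | Coalitions | Upper bound | Lower bound |
|---|---|---|---|
| Noisy | On average | $O\big(H\epsilon+\frac{kH^2(k+\ln S)}{\eta m}\big)$, Theorem 4.2 | $\Omega\big(H\min\{1,\frac{kH\ln S}{\eta m}\}\big)$ for $n\le 2^{H/12}$, Theorem 4.4 |
| Noisy and anonymous | All | $O\big(H\epsilon+\frac{k^2H^2}{\eta m}\big)$, Theorem 5.1 | $\Omega(H)$ for $n\le\frac12e^{cH\min\{1,k^2/(\eta m)\}}$, Theorem 5.2 |

*Table 1: Bounds on the regret gap, with $S$ states and $n$ demonstrations.*

## 2 Related Work

**Multi-Agent Imitation Learning.** The regret gap comes from Waugh et al. [2]. Offline guarantees in Markov games depend on coverage [1], on a concentrability coefficient for deviations [3, 4], or on its feature-level version [5]. Others restrict the agents' best responses [6]. Our bounds involve none of these. They apply even when concentrability is exponential in $H$ (Remark 4.5). Mean-field analyses [7, 8] assume Lipschitz interactions, and their cloning bounds can grow exponentially in $H$. They allow private states for each agent, so they are not comparable with ours.

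**Pivotal Players.** It is classical that noise makes most players non-pivotal [9, 10]. The closest work is that of Sugaya and Wolitzky [11], who use mutual information to show that cooperation in repeated games is governed by per-capita channel capacity. The case $k=1$ of Theorem 4.1 is essentially their argument, and $H\ln|\mathcal S|/m$ is the finite-horizon analogue of their ratio. What is new here is the inequality for coalitions, the consequences for imitation, and the lower bounds.

**Influence and Limited Memory.** Related information arguments bound the memory needed to detect planted coordinates [12, 13]. In collective coin flipping [14], the coalition sees the other inputs before choosing, whereas ours does not see the current noise. Theorem 4.1 resembles a nonlinear version of the random-submatrix bounds of Rudelson and Vershynin [15]. Its proof compares two partial derivatives, in the manner of Aizenman and Grimmett [16].

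## 3 Preliminaries

**Markov Games.** A finite game has $m$ agents, horizon $H$, states $\mathcal S$, joint actions $\mathcal A$, transitions $\mathcal T$ and rewards $r_i:\mathcal S\times\mathcal A\to[-1,1]$. At step $h$, the mediator recommends $a_h\sim\sigma(\cdot|s_h)$, the agents play $b_h$, and $s_{h+1}\sim\mathcal T(\cdot|s_h,b_h)$. The expert mediator is $\sigma_E$.

**Coalitions and Regret.** A *deviation* $\phi$ of $K\subseteq[m]$ chooses the actions of $K$, possibly at random, from the history and the current state and recommendations. Everyone else obeys. Agent $i$ has expected return $J_i(\pi_{\sigma,\phi})$ under $\phi$ and $J_i(\pi_\sigma)$ under obedience. For a class $\Phi_K$ of deviations that includes obedience, set
$$\mathcal R_K(\sigma)=\max_{i\in K}\sup_{\phi\in\Phi_K}\big(J_i(\pi_{\sigma,\phi})-J_i(\pi_\sigma)\big).$$
Our upper bounds hold for all such classes. Our lower bounds need only that $\Phi_K$ contain the deviations depending on the current state alone.

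**Definition 3.1 (Coalition Regret Gap).** Let $\mathrm{Gap}_K(\sigma)=(\mathcal R_K(\sigma)-\mathcal R_K(\sigma_E))_+$. Let $\overline{\mathrm{Gap}}_k(\sigma)$ be its average over all coalitions of size $k$.

The regret gap of [1] is $\mathcal R_\Phi(\sigma)-\mathcal R_\Phi(\sigma_E)$, where $\mathcal R_\Phi=\max_i\mathcal R_{\{i\}}$. It is at most $\max_i\mathrm{Gap}_{\{i\}}(\sigma)$.

**On-Path Error.** The *record* of an episode is $\xi=(s_h,a_h)_{h\le H}$. A demonstration is a record of obedient play under $\sigma_E$. Let $\epsilon(\sigma)$ be the total variation distance between the laws of $\xi$ under obedient play of $\sigma$ and of $\sigma_E$. The value gap is at most $2H\epsilon(\sigma)$, and equal occupancy measures give $\epsilon(\sigma)=0$.

**Assumption 3.2 ($\eta$-Noise).** A transition first draws independent finite-valued signals $x_i\sim W_i(\cdot|s,b_i)$, and then draws $s'\sim\mathcal T'(\cdot|s,x)$. For some $\eta>0$ and all arguments,
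$$W_i(x_i|s,b_i)\ge\eta\,W_i(x_i|s,b_i').$$

For example, $x_i$ may be the action actually executed, when every action is executed with probability at least $\eta$. Rewards are unrestricted. Under obedient expert play, define
$$\mathcal I=\sum_{h<H}I(x_h;s_{h+1}\mid s_h,a_h)\le H\ln|\mathcal S|.$$

**Triangular Discrimination.** We measure influence by $\mathsf D(Q,P)=\sum_y\frac{(Q(y)-P(y))^2}{Q(y)+P(y)}\le2$. This is the $f$-divergence with
$$f(t)=\frac{(t-1)^2}{t+1}=t-3+\frac4{t+1}.$$
It is jointly convex and obeys data processing. With $\mathsf{Hel}^2=\sum(\sqrt Q-\sqrt P)^2$, we have the standard bounds $\mathsf{TV}^2\le\mathsf{Hel}^2\le\mathsf D\le2\,\mathsf{Hel}^2\le2\,\mathsf{KL}$.

## 4 On the Relationship between Population Size and the Regret Gap

### 4.1 Noise + Many Agents $\implies$ Low Influence

We begin with a single transition.

**Theorem 4.1 (Influence of a Random Coalition).** *Let $X_1,\dots,X_m$ be independent with laws $P_i$, and let $Y\sim P_Y$ be a randomized function of $X$, all finite-valued. For each $i$, let $\mathcal Q_i\ni P_i$ be a finite set of laws, each at most $P_i/\eta$ pointwise. Let $\mathrm{Inf}(K)$ be the largest value of $\mathsf D(\mathrm{Law}(Y),P_Y)$ obtainable by replacing $P_i$ with some $Q_i\in\mathcal Q_i$ for each $i\in K$. For a uniformly random $K$ of size $k\ge1$,*
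$$\mathbb E\,\mathrm{Inf}(K)\le\frac{8k\,(k+I(X;Y))}{\eta m}.$$
[Proof: B.1]

The single-agent bound cannot simply be applied $k$ times. Each member's action may depend on the whole coalition, so later members are no longer random given the earlier actions. Treating the coalition as one agent instead costs a factor $\eta^{-k}$.

Our proof shows that *controlling* a random input is worth at most $1/\eta$ times as much as *revealing* one, up to a first-order drift. We then trade controlled inputs for revealed ones continuously. Revealing produces Term I of $m^\star$, and the drift produces Term II.

### 4.2 Low Influence + Low On-Path Error $\implies$ Low Regret Gap

**Theorem 4.2 (Regret Gap Upper Bound).** *Under Assumption 3.2, there are numbers $\kappa_K\ge0$, depending only on the dynamics and the expert, such that for all mediators $\sigma$ and all rewards,*
$$|\mathcal R_K(\sigma)-\mathcal R_K(\sigma_E)|\le8H\epsilon(\sigma)+2H\kappa_K,
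\qquad
\mathbb E_{|K|=k}\,\kappa_K\le\frac{32k(kH+\mathcal I)}{\eta m}.$$
*In particular, $\overline{\mathrm{Gap}}_k(\sigma)\le8H\epsilon(\sigma)+64H\,m^\star/m$.* [Proof: B.2]

For $k=1$, all but $32(H+\mathcal I)/(\eta\delta)$ agents have regret gap at most $8H\epsilon(\sigma)+2H\delta$. The exceptional set is the same for every learner and every reward.

Moreover, $\mathcal I$ is at most the entropy of the demonstrated state sequence. Coverage assumptions favor demonstrations that are spread out, whereas this bound improves when they are predictable.

**Corollary 4.3 (Behavior Cloning).** *Suppose also that $\sigma_E$ lies in a finite class $\Sigma$. Let $\hat\sigma\in\Sigma$ maximize the likelihood of $n$ independent demonstrations. With probability at least $1-\delta$,*
$$\overline{\mathrm{Gap}}_k(\hat\sigma)\le8H\sqrt{\frac{2\ln(|\Sigma|/\delta)}{n}}+64H\,\frac{m^\star}{m}.$$
[Proof: B.3]

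### 4.3 Noise Alone $\not\Rightarrow$ Low Regret Gap

A *two-expert instance* has binary actions, and each signal is the action flipped with probability $\eta$. There are two deterministic experts $\sigma^0,\sigma^1$ and two rewards $r^0,r^1$. Each $\sigma^\theta$ is an exact correlated equilibrium under $r^\theta$, meaning $\mathcal R_\Phi(\sigma^\theta)=0$.

The learner knows all of this, including the dynamics. A fair coin selects $\theta$. The learner sees $n$ demonstrations of $\sigma^\theta$ and returns any mediator $\hat\sigma$. Throughout, $c>0$ denotes an absolute constant.

**Theorem 4.4 (Regret Gap Lower Bound).** *Let $H\ge2^{10}$, $S\ge H^4$, $\eta\le2^{-8}$ and $2k\le m\le2^{H/12}$. There is a two-expert instance with at most $S$ states on which every learner with $n\le2^{H/12}$ satisfies*
$$\mathbb E\,\overline{\mathrm{Gap}}_k(\hat\sigma)\ge cH\min\Big\{1,\frac{kH\ln S}{\eta m}\Big\},
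\qquad
\mathbb E\big[\mathcal R_\Phi(\hat\sigma)-\mathcal R_\Phi(\sigma_E)\big]\ge\frac H{16}.$$
[Proof: B.4]

For $k\le\ln S$, the first bound matches the population term of Theorem 4.2 up to a constant. The second shows that general dynamics can have exceptional agents, so averaging is necessary.

**Remark 4.5.** Theorem 4.2 is not a concentrability bound in disguise. Use the binary noise above, let the expert always recommend $0$, and let the state record whether every signal so far was $1$. For any $m$, one agent can multiply the final probability of that state by $((1-\eta)/\eta)^{H-1}$. Theorem 4.2 nevertheless applies with $|\mathcal S|=2$.

## 5 Guarantees for Every Coalition

Call the dynamics *anonymous* if all agents share one signal kernel $W$ and $\mathcal T'(\cdot|s,x)$ is invariant under permutations of $x$. This holds when congestion evolves according to the number of drivers on each road. The expert and the rewards may still treat agents differently.

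### 5.1 Anonymity $\implies$ No Exceptional Agents

**Theorem 5.1 (Anonymous Upper Bound).** *If the dynamics are anonymous and satisfy Assumption 3.2, then $\kappa_K\le16|K|^2H/(\eta m)$ for every $K$. In particular,*
$$\mathcal R_\Phi(\sigma)-\mathcal R_\Phi(\sigma_E)\le8H\epsilon(\sigma)+\frac{32H^2}{\eta m}.$$
[Proof: B.5]

The one-step estimate behind this theorem uses the clone argument of Feldman, McMillan and Talwar [17].

**Theorem 5.2 (Anonymous Lower Bound).** *Let $H\ge2^{10}$, $\eta\le2^{-8}$ and $m\ge2k$. There is a two-expert instance with anonymous dynamics and at most $H^2$ states on which every learner has $\mathbb E\,\overline{\mathrm{Gap}}_k(\hat\sigma)\ge H/32$ whenever*
$$1\le n\le\tfrac12\exp\big(cH\min\{1,k^2/(\eta m)\}\big).$$
[Proof: B.6]

The experts here have zero regret, so the case $k=1$ also bounds the regret gap of [1] from below. Under anonymous dynamics, its threshold is therefore $m\asymp H/\eta$.

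### 5.2 The Population Threshold

**Corollary 5.3 (Threshold).** *Let $\lambda\ge2$ and $m^\star=kH(k+\ln S)/\eta$.*

1. *If $m\ge\lambda m^\star$, then in every $\eta$-noisy game with at most $S$ states, $O(\lambda^2\ln(|\Sigma|/\delta))$ demonstrations give the learner of Corollary 4.3 an average gap $O(H/\lambda)$ with probability at least $1-\delta$.*
2. *If $m\le m^\star/\lambda$ and the parameters satisfy the conditions of Theorem 4.4, then some two-expert instance with at most $S$ states forces $\mathbb E\,\overline{\mathrm{Gap}}_k\ge cH$ for all $1\le n\le\frac12e^{c\min\{\lambda,H\}}$.*

Part 1 is Corollary 4.3. For Part 2, one of $kH\ln S/(\eta m)$ and $k^2H/(\eta m)$ is at least $\lambda/2$. Apply Theorem 4.4 or Theorem 5.2 accordingly.

## 6 Conclusion

With independent noise, the extra difficulty of the regret gap is governed by population size. Well above $m^\star$, imitating the expert on its own path preserves the incentives of almost every coalition. Well below $m^\star$, this can fail for every learner.

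Two questions remain. For $k\gg\ln|\mathcal S|$, we have located the threshold but have not shown that the decay rate above it is optimal. Also, the general bound can be vacuous when the state stores every agent's position, since $\mathcal I$ may then grow linearly in $m$.

## A Useful Lemmas

Up to constants, the first lemma is a known property of Hellinger distance [18]. We include a direct proof.

**Lemma A.1 (Chain Rule).** *Let $P,Q$ be laws of a finite sequence, with conditional kernels $Q_t\ll P_t$. Then $\mathsf D(Q,P)\le4\sum_t\mathbb E_P\,\mathsf D(Q_t,P_t)$.*

*Proof.* For $\lambda,\zeta\ge0$,
$$f(\lambda\zeta)-f(\lambda)-\lambda f'(\lambda)(\zeta-1)=\frac{4\lambda^2(\zeta-1)^2}{(1+\lambda)^2(1+\lambda\zeta)}\le4f(\zeta),$$
because $\lambda(1+\zeta)\le(1+\lambda)(1+\lambda\zeta)$. Take $\lambda$ to be the likelihood ratio before step $t$, and $\zeta=Q_t/P_t$. Under $P$, the conditional mean of $\zeta$ is $1$. Take expectations and sum over $t$. ∎

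Both lower bounds use an *alarm*. This is a system of dynamics with binary actions and $\eta$-flipped signals that enters one of two absorbing states, ON or OFF, within $\lfloor H/2\rfloor$ transitions. Its *false alarm rate* $p_0$ is $\Pr(\mathrm{ON})$ when everyone plays $0$. A coalition *trips* it if playing $1$ until absorption ensures $\Pr(\mathrm{ON})\ge1/2$, however the others play.

**Lemma A.2 (From Alarms to Regret).** *Every alarm extends to a two-expert instance with the following property. If $np_0\le1/2$, and $K$ trips the alarm and omits agent $m$, then every learner has $\mathbb E\,\mathrm{Gap}_K(\hat\sigma)\ge H/16$.*

*Proof.* Let $\sigma^\theta$ recommend $\theta$ to everyone in ON, and $0$ elsewhere. Rewards vanish outside ON. In ON they are
$$r_i^\theta=\mathbf 1[b_m\ne\theta]-\mathbf 1[b_i\ne\theta].$$
Agent $m$ always earns $0$. While agent $m$ obeys $\sigma^\theta$, nobody can earn more than the obedient reward $0$. So $\sigma^\theta$ is an exact equilibrium and $\mathcal R_K(\sigma^\theta)=0$.

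Fix any $\sigma$ and any $i\in K$. Since $r^1=-r^0$, the two obedient returns of $i$ sum to zero. Let $\phi^\theta$ play $\theta$ in ON and $1$ elsewhere. Under $r^\theta$ it earns the expected number of steps in ON at which agent $m$ is told $1-\theta$. The record has the same law under $\phi^0$ and $\phi^1$. Hence
$$\mathcal R_K(\sigma;r^0)+\mathcal R_K(\sigma;r^1)\ge\mathbb E[\text{steps in ON}]\ge H/4.$$
The two datasets can be coupled to agree unless a demonstration reaches ON, which has probability at most $np_0\le1/2$. Averaging over $\theta$ gives $\frac12\cdot\frac12\cdot\frac H4$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

Put $p=k/m$. If $p/\eta>1/2$, the claimed bound exceeds $2$. So assume $p/\eta\le1/2$.

A *configuration* $\omega$ partitions $[m]$ into controlled, revealed and free sets $C,R,F$, and fixes values $x_R$ in the support of $X_R$. Given laws $Q_C\in\prod_{i\in C}\mathcal Q_i$, generate $Y$ from independent inputs with $X_C\sim Q_C$, $X_R=x_R$ and $X_F\sim P_F$. Let $G(\omega)$ be the maximum of $\mathsf D(\mathrm{Law}(Y),P_Y)$ over $Q_C$. All these laws are absolutely continuous with respect to $P_Y$.

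**Step 1: Controlling versus revealing.** Fix $\omega$ and a maximizer $Q_C^*$. Let $\mathbb E^*$ denote expectation in the resulting experiment, and let $\nu$ be its law of $Y$. Put $u=f'(\nu/P_Y)$. For $i\in F$, define
$$c_i(x)=\mathbb E^*[u(Y)\mid X_i=x]-\mathbb E^*u(Y).$$

Let $G_i(x)$ be the value of $G$ after $i$ is revealed with value $x$. The choice $Q_C^*$ remains available, and $u$ is the gradient of the convex function $\mathsf D(\cdot,P_Y)$ at $\nu$. Therefore
$$B_i(x):=G_i(x)-G(\omega)-c_i(x)\ge0.$$
Since $\mathbb E_{P_i}c_i=0$, the expected gain in $G$ from revealing $i$ is $\mathrm{rev}_i=\mathbb E_{P_i}B_i$.

Let $\mathrm{ctl}_i$ be the gain in $G$ from making $i$ controlled. By convexity, the new value is at most $\max_{Q_i}\mathbb E_{Q_i}G_i$. Using $B_i\ge0$, $Q_i\le P_i/\eta$ and Cauchy–Schwarz,
$$\mathrm{ctl}_i\le\max_{Q_i}\mathbb E_{Q_i}[B_i+c_i]\le\frac{\mathrm{rev}_i}{\eta}+\sqrt{\frac{\mathbb E_{P_i}c_i^2}{\eta}}.$$

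**Step 2: The drift.** The variables $c_i(X_i)$ are the projections of $u(Y)$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_{i\in F}\mathbb E_{P_i}c_i^2\le\mathbb E_\nu u^2\le2G(\omega).$$
The last step uses $tf'(t)^2\le2f(t)$. This follows from $f'(t)=(t-1)(t+3)/(t+1)^2$ and the identity
$$2(t+1)^3-t(t+3)^2=(t-1)^2(t+2).$$
Summing Step 1 over $i$ and applying Cauchy–Schwarz again,
$$\sum_{i\in F}\Big(\mathrm{ctl}_i-\frac{\mathrm{rev}_i}\eta\Big)\le\sqrt{\frac{2mG(\omega)}\eta}.\tag{1}$$

**Step 3: Interpolation.** Independently make each coordinate controlled with probability $\alpha$, revealed with probability $\gamma$, and free otherwise. Draw each revealed value from $P_i$. Then $\psi(\alpha,\gamma)=\mathbb E\,G(\omega)$ is a polynomial. Differentiating one coordinate's probabilities at a time gives
$$\partial_\alpha\psi=\frac{\mathbb E\sum_{i\in F}\mathrm{ctl}_i}{1-\alpha-\gamma},\qquad
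\partial_\gamma\psi=\frac{\mathbb E\sum_{i\in F}\mathrm{rev}_i}{1-\alpha-\gamma}.$$

Let $z(t)=\psi(t,(p-t)/\eta)$ for $t\in[0,p]$. Along this path, $\alpha+\gamma\le p/\eta\le1/2$. By (1) and Jensen's inequality, $z'\le2\sqrt{2mz/\eta}$. Integrating the derivative of $\sqrt{z+\delta}$ and letting $\delta\downarrow0$ yields
$$\sqrt{z(p)}\le\sqrt{z(0)}+p\sqrt{2m/\eta}.\tag{2}$$

**Step 4: The endpoints.** At $t=0$ nothing is controlled, so $\mathsf D\le2\,\mathsf{KL}$ gives $z(0)\le2\,\mathbb E_R I(X_R;Y)$. By independence of the inputs,
$$I(X_R;Y)=\sum_{i\in R}I(X_i;Y,X_{R\cap[i-1]})\le\sum_{i\in R}I(X_i;Y\mid X_{<i}).$$
Each $i$ lies in $R$ with probability $p/\eta$, so $z(0)\le2pI(X;Y)/\eta$. Now (2) gives
$$z(p)\le\frac{4k(k+I(X;Y))}{\eta m}.$$

At $t=p$ nothing is revealed, so $z(p)=\mathbb E\,\mathrm{Inf}(C)$ with $|C|\sim\mathrm{Bin}(m,k/m)$. A binomial with integer mean has that mean as a median [19], so $\Pr(|C|\ge k)\ge1/2$. Finally, $\mathrm{Inf}$ is monotone because $P_i\in\mathcal Q_i$. Thus $\mathbb E\,\mathrm{Inf}(K)\le2z(p)$. ∎

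### B.2 Proof of Theorem 4.2

Let $P$ be the law of the record under obedient expert play. Define
$$\mathrm{Inf}_{s,a}(K)=\max_{b_K}\mathsf D\big(\mathcal T(\cdot|s,b_K,a_{-K}),\mathcal T(\cdot|s,a)\big),\qquad
\kappa_K=4\sum_{h<H}\mathbb E_P\,\mathrm{Inf}_{s_h,a_h}(K).$$
Apply Theorem 4.1 at each $(s,a)$, with $P_i=W_i(\cdot|s,a_i)$, $\mathcal Q_i=\{W_i(\cdot|s,b_i)\}_{b_i}$ and $Y=s'$. Averaging under $P$ and summing over $h$ gives the bound on $\mathbb E\,\kappa_K$.

Fix a deviation $\phi$ of $K$, and let $Q$ be the law of the record under $(\sigma_E,\phi)$. Given the record so far, the next state under $Q$ follows a mixture of the laws $\mathcal T(\cdot|s_h,b_K,a_{h,-K})$. By Assumption 3.2, each has the same support as the obedient law. The next recommendation is drawn from $\sigma_E$ under both $P$ and $Q$. Convexity and Lemma A.1 therefore give $\mathsf D(Q,P)\le\kappa_K$.

Now set
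$$g(\xi)=\Big(1-\prod_h\frac{\sigma(a_h|s_h)}{\sigma_E(a_h|s_h)}\Big)_+\in[0,1],$$
with $g=0$ if a denominator vanishes. The probability of a full play $(s_h,a_h,b_h)_{h\le H}$ depends on the mediator only through the factor $\prod_h\sigma(a_h|s_h)$. So the total variation distance between full plays under $(\sigma,\phi)$ and $(\sigma_E,\phi)$ equals $\mathbb E_Qg$. Likewise, $\epsilon(\sigma)=\mathbb E_Pg$.

Since $t\le3+f(t)$,
$$\mathbb E_Qg\le3\,\mathbb E_Pg+\mathsf D(Q,P)\le3\epsilon(\sigma)+\kappa_K.$$
Returns lie in $[-H,H]$. Hence replacing $\sigma_E$ by $\sigma$ changes each return under $\phi$ by at most $2H(3\epsilon(\sigma)+\kappa_K)$, and each obedient return by at most $2H\epsilon(\sigma)$. Both bounds are uniform in $i$ and $\phi$, and adding them proves the theorem. ∎

### B.3 Proof of Corollary 4.3

We use the standard maximum likelihood argument, as in [20]. Fix $\sigma\in\Sigma$ and apply Markov's inequality to the square root of its likelihood ratio against the expert. This ratio is at least $1$ with probability at most $(1-\mathsf{Hel}^2/2)^n\le e^{-n\epsilon(\sigma)^2/2}$, where $\mathsf{Hel}$ compares the two obedient record laws.

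A union bound gives $\epsilon(\hat\sigma)^2\le2\ln(|\Sigma|/\delta)/n$ with probability at least $1-\delta$. Apply Theorem 4.2. ∎

### B.4 Proof of Theorem 4.4

Set
$$\ell=\lfloor H/10\rfloor,\qquad L=\big\lfloor\tfrac1{10}\log_2(S/H^3)\big\rfloor,\qquad w=\lfloor2^{-8}/\eta\rfloor.$$
The hypotheses give $w\ge1$ and $L\ge\max\{1,\frac1{80}\log_2S\}$. Place $M=\min\{m-1,\ell Lw\}$ agents, excluding agent $m$, into disjoint nonempty groups of size at most $w$. Arrange the groups in $\ell$ batches of at most $L$ groups each.

**The alarm.** A group is *enrolled* with score $1$. A *test* raises its score by $1$ if some member's current signal is $1$, and lowers it by $1$ otherwise. The group is *cleared* when its score reaches $0$, and is *open* between enrollment and clearing. Round $t=1,\dots,2\ell$ proceeds as follows.

1. Enroll batch $t$ if $t\le\ell$. Test all open groups simultaneously, in one time step. A group from batch $t'$ now has *age* $t-t'+1$.
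2. If the ages of the open groups sum to more than $2L$, declare an *overflow*. In that case take the open groups in a fixed order, and test each alone, once per time step, until it is cleared.

After $5\ell$ time steps, idling if necessary, move to OFF if every group has been cleared and to ON otherwise.

**Number of states.** At the start of a round, the ages sum to at most $2L$. After the simultaneous test they therefore sum to at most $5L$. At that moment, an open group is described by its age $a$, its index within its batch, and a score in $\{1,\dots,a+1\}$. Weighting each list of open groups by $2^{5L-\text{total age}}\ge1$, we bound the number of lists by
$$2^{5L}\prod_{a\ge1}\big(1+(a+1)2^{-a}\big)^L\le2^{5L}e^{3L}\le2^{10L}.$$
Deleting cleared groups keeps a list in this family. The state also stores the time, the round, and the current score of any group being tested alone. Including ON and OFF, there are at most $H^32^{10L}\le S$ states.

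**Tripping.** Suppose a member of some group always plays $1$. Given the past, each test raises that group's score with probability at least $1-\eta$. By gambler's ruin, the group is ever cleared with probability at most $\eta/(1-\eta)\le1/2$. So every coalition containing one of the $M$ agents trips the alarm.

**False alarms.** Suppose everyone plays $0$. We may draw each group's sequence of test outcomes in advance. All outcomes are independent, and each is an increase with probability at most $w\eta\le2^{-8}$.

Let $\tau_g$ be the number of tests needed to clear group $g$. Surviving $a$ tests requires at least $a/2$ increases, so
$$\Pr(\tau_g>a)\le2^a2^{-4a}=8^{-a},\qquad
\mathbb E\,2^{\tau_g\mathbf 1[\tau_g>a]}\le1+\sum_{j>a}2^j8^{-(j-1)}=1+\tfrac83\,4^{-a}.$$

Run all $2\ell$ rounds without the deadline, and let $N$ count the solo tests. Fix $O=\{t_1<\dots<t_j\}\subseteq[2\ell]$ and put $t_0=0$. For a group $g$ enrolled in rounds $(t_{e-1},t_e]$, let $a_g$ be its age in round $t_e$.

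Suppose overflows occur exactly at $O$. Then $g$ is open at the overflow in round $t_e$ if and only if $\tau_g>a_g$. Summing over the groups enrolled in this interval, that overflow takes
$$\sum_g(\tau_g-a_g)\mathbf 1[\tau_g>a_g]\le\sum_g\tau_g\mathbf 1[\tau_g>a_g]-2L$$
solo tests. The $\tau_g$ are independent, and each interval has at most $L$ groups of each age. Hence
$$\mathbb E\big[2^N\mathbf 1[\text{overflow set}=O]\big]\le\Big(4^{-L}\prod_{a\ge1}\big(1+\tfrac834^{-a}\big)^L\Big)^j\le\big(e^{8/9}/4\big)^{Lj}\le1.$$
Summing over $O$ gives $\mathbb E\,2^N\le2^{2\ell}$, and so $\Pr(N>3\ell)\le2^{-\ell}$.

If $N\le3\ell$ and every $\tau_g\le\ell$, all groups are cleared by the deadline. Since $m\le4^\ell$, we obtain $p_0\le2^{-\ell}+m8^{-\ell}\le2^{1-\ell}$. Thus $np_0\le1/2$ for $n\le2^{H/12}$.

**The two bounds.** A random coalition omits agent $m$ with probability at least $1/2$. Given this, it contains one of the $M$ agents with probability at least $1-e^{-kM/m}\ge\frac12\min\{1,kM/m\}$. Since $M\ge c\min\{m,H\ln S/\eta\}$, Lemma A.2 gives the first bound. Applying the lemma to a single one of the $M$ agents gives the second, because $\mathcal R_\Phi(\sigma_E)=0$. ∎

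### B.5 Proof of Theorem 5.1

Fix a state and two joint actions that differ only at agent $i$. Let $U$ and $V$ be the two signal laws of that agent. Every other agent's signal law dominates $\frac\eta2(U+V)$. We may therefore make each other agent a *clone* independently with probability $\eta$. A clone draws from $U$ or $V$ according to a fair coin, and a non-clone draws from its residual law.

Condition on the set of clones, and let $q$ be its size. By anonymity, the next state is obtained through one fixed kernel from the number of $V$-draws among the clones and $i$. This number has law $\mathrm{Bin}(q,\frac12)$ in one case and $1+\mathrm{Bin}(q,\frac12)$ in the other. Their triangular discrimination is
$$2\sum_j\binom{q+1}{j}2^{-q-1}\Big(\frac{2j-q-1}{q+1}\Big)^2=\frac2{q+1}.$$
For $q\sim\mathrm{Bin}(m-1,\eta)$, we have $\mathbb E\frac1{q+1}\le\frac1{\eta m}$. Data processing and joint convexity show that the two next-state laws satisfy $\mathsf{Hel}^2\le\mathsf D\le2/(\eta m)$.

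Now change the coalition's actions one at a time. The triangle inequality for $\mathsf{Hel}$, together with $\mathsf D\le2\,\mathsf{Hel}^2$, gives $\mathrm{Inf}_{s,a}(K)\le4|K|^2/(\eta m)$. Substitute this into the definition of $\kappa_K$ and apply Theorem 4.2. ∎

### B.6 Proof of Theorem 5.2

Put $T=\lfloor H/2\rfloor$, $v=\max\{k,\sqrt{\eta m}\}$ and $\gamma=k/(16v)$. Let $g(N)$ be $\frac12+\frac{N-\eta m}{8v}$ clipped to $[0,1]$, and let $\mu=\mathbb E\,g(\mathrm{Bin}(m,\eta))$.

At each of the first $T$ steps, the dynamics draw a bit with mean $g(N)$, where $N$ is the number of signals equal to $1$. The state stores the time and the sum of the bits. After $T$ steps, it moves to ON if the sum is at least $T(\mu+\gamma/2)$, and to OFF otherwise. These dynamics are anonymous and use at most $H^2$ states.

If everyone plays $0$, each bit has mean $\mu$. Suppose instead that $k$ agents play $1$ and the others play arbitrarily. Couple the two situations using one uniform variable per agent. The number of signals equal to $1$ then rises from $N\sim\mathrm{Bin}(m,\eta)$ to at least $N+J$, where $0\le J\le k$ and $\mathbb EJ=k(1-2\eta)$.

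By Chebyshev's inequality, $|N-\eta m|\le3v$ with probability at least $8/9$. On that event, $g(N+J)-g(N)=J/(8v)$. Since $g$ is nondecreasing, each bit has conditional mean at least
$$\mu+\frac{k(1-2\eta-1/9)}{8v}\ge\mu+\gamma.$$

By the Azuma–Hoeffding inequality, both the false alarm rate and the coalition's probability of reaching OFF are at most
$$p_1=e^{-T\gamma^2/2}=\exp\Big(-\frac T{512}\min\Big\{1,\frac{k^2}{\eta m}\Big\}\Big).$$
For small enough $c$, the hypothesis on $n$ gives $p_1\le np_1\le1/2$. So every coalition of size $k$ trips the alarm. At least half of them omit agent $m$, and Lemma A.2 gives $\mathbb E\,\overline{\mathrm{Gap}}_k(\hat\sigma)\ge H/32$. ∎
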